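# A characterization of the loss functions for which kernel regression can be optimally tuned

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinuzzo and De Nicolao derived a formula for the degrees of freedom of kernel regression with a general convex loss, so that the regularization parameter can be chosen by the $C_p$ criterion. We determine when this choice, or any other, can match the best point of the regularization path. The setting is fixed-design regression without bias term, with Gaussian noise of known variance and an even convex loss of polynomial growth. A tuning rule is called uniformly optimal if its excess squared error per observation vanishes in probability, uniformly over positive definite kernel matrices and signals of bounded mean square. It is shown that such a rule exists if and only if the loss is strictly convex. In particular, no correction of the degrees of freedom yields one for Huber or support vector regression. The $C_p$ criterion itself is then examined. It is uniformly optimal for piecewise smooth losses whose curvature is locally bounded away from zero, corners being allowed. It fails for the losses $|t|^p$, $p>2$, for which the fit can nearly interpolate the data while the formula returns almost zero.

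**Keywords** Kernel methods · Degrees of freedom · Stein's unbiased risk estimate · Support vector regression · Regularization path · Lower bounds

## 1 Introduction

A kernel regression method is specified by a kernel, a loss function and a regularization parameter $C$. The last is often selected by minimizing the $C_p$ statistic (Mallows 1973), which for nonlinear estimators involves the divergence of the fit (Stein 1981). This divergence was computed for SVR (Support Vector Regression) by Gunter and Zhu (2007) and Dinuzzo et al. (2007). Dinuzzo and De Nicolao (2009) obtained it for general convex losses from their algebraic characterization of the optimum. Their formula is unbiased for each fixed $C$. For tuning, however, one needs accuracy at a value of $C$ that depends on the data.

For the quadratic loss this difficulty is well understood. Li (1986) proved that $C_p$ is asymptotically as good as the best $C$ for the observed data, provided that the optimal total risk diverges. Kneip (1994) gave an oracle inequality valid for every kernel matrix; see also Bellec and Yang (2020).

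Less is known for nonlinear estimators. The optimism caused by tuning is studied by Tibshirani and Rosset (2019). Bellec and Zhang (2021) treat finitely many Lipschitz estimators, with a remainder polynomial in their number. Bellec and Shen (2022) allow robust losses, but assume a Gaussian design and a finite list of candidates. None of these results covers the whole path of a non-quadratic loss with an arbitrary kernel.

This paper gives three results on that problem. All concern $\ell$ observations with Gaussian noise of known variance, an even convex loss, a positive definite kernel matrix and no bias term. Errors are sums of squares at the design points, and signals have bounded mean square. The positive results also require polynomial growth of the loss.

The first result is a lower bound. If the loss is affine on some interval, however short, there are kernels on which *every* tuning rule, for some signal, exceeds the smallest error on the path by order $\ell$. As in Li (1986), the benchmark is the best $C$ for the observed data. Paths with exponentially many segments were constructed for specially chosen data by Gärtner et al. (2012) and Mairal and Yu (2012). Here the path must remain rich under noise of fixed size, and its points must differ in error by a constant per observation.

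The second result is the converse. For a strictly convex loss, an excess error $o(\ell)$ is attained on all kernels, by evaluating the degrees of freedom at a suitably rounded value of $C$.

The third result concerns the formula without rounding. It is reliable for piecewise smooth losses whose curvature is locally bounded away from zero. If the loss is twice continuously differentiable with zero curvature at the origin, the formula can be wrong by order $\ell$ somewhere on the path. The kernel matrices in both negative results are extremely ill-conditioned, and no claim is made about a particular standard kernel.

Section 2 introduces the setting and states the lower bound. The rounded criterion is analyzed in Sect. 3 and the original one in Sect. 4. Specific losses are discussed in Sect. 5, and Sect. 6 lists what remains open. The two longest proofs are in the Appendix. We write vectors in boldface and matrices in sans serif, and $\|\cdot\|$ is the Euclidean or spectral norm.

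## 2 Tuning rules for regularized kernel regression

A *loss* is an even convex function $V:\mathbb R\to[0,\infty)$, not identically zero, with $V(0)=0$. Its zero set is an interval $[-\epsilon,\epsilon]$, $\epsilon\ge0$. After rescaling, the data are

$$\mathbf y=\boldsymbol\mu+\boldsymbol\xi,\qquad \boldsymbol\xi\sim N(\mathbf 0,\mathsf I_\ell).$$

Given a positive definite kernel matrix $\mathsf K$ and $C>0$, the fitted values are

$$\mathbf f(C)=\arg\min_{\mathbf f}\Big(C\sum_{i=1}^\ell V(y_i-f_i)+\frac12\mathbf f^T\mathsf K^{-1}\mathbf f\Big).$$

The residuals $\mathbf r=\mathbf y-\mathbf f$ are characterized by

$$\mathbf y=\mathbf r+C\mathsf K\mathbf g,\qquad g_i\in\partial V(r_i),\tag{1}$$

and $\mathbf a=C\mathbf g$ is the coefficient vector of the representer theorem.

We use the parametrization of Minty (1962), which is a variant of the pseudo-residuals of Dinuzzo and De Nicolao (2009). Let $\boldsymbol\zeta:=\mathbf r+\mathbf g$ and $P:=(\mathrm{id}+\partial V)^{-1}$. Then $r_i=P(\zeta_i)$ and $g_i=\zeta_i-P(\zeta_i)$ are nondecreasing 1-Lipschitz functions of $\zeta_i$. Subtracting two instances of (1) and multiplying by $\mathbf g-\mathbf g'$ gives

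$$C\lambda_{\min}(\mathsf K)\|\mathbf g-\mathbf g'\|\le\|\mathbf y-\mathbf y'\|+|C-C'|\,\|\mathsf K\mathbf g'\|.$$

Hence the solution is locally Lipschitz in $(\mathbf y,C)$, and $\mathbf y\mapsto\boldsymbol\zeta$ is bi-Lipschitz for fixed $C$.

Let $\mathsf\Pi:=\operatorname{diag}(P'(\zeta_i))$, with $P':=0$ where the derivative does not exist, and define

$$\mathsf B:=\mathsf\Pi+C\mathsf K(\mathsf I-\mathsf\Pi),\qquad \mathsf N:=\mathsf\Pi\mathsf B^{-1},\qquad \widehat{df}(C):=\ell-\operatorname{tr}\mathsf N.\tag{2}$$

The matrix $\mathsf B$ is invertible: multiplying $\mathsf B\mathbf v=\mathbf 0$ by $\mathbf v^T(\mathsf I-\mathsf\Pi)$ gives $(\mathsf I-\mathsf\Pi)\mathbf v=\mathbf 0$, and then $\mathbf v=\mathbf 0$. For fixed $C$ and almost every $\mathbf y$, we have $\partial\boldsymbol\zeta/\partial\mathbf y=\mathsf B^{-1}$ and $\partial\mathbf r/\partial\mathbf y=\mathsf N$. Thus (2) is the divergence of the fit. It agrees with formula (29) of Dinuzzo and De Nicolao (2009) wherever that formula applies.

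Every principal submatrix of $\mathsf N$ has its eigenvalues in $[0,1]$. Indeed, if all $P'(\zeta_i)$ lie in $(0,1)$, let $\mathsf R=\mathsf\Pi(\mathsf I-\mathsf\Pi)^{-1}$. Then $\mathsf N$ is diagonally similar to $\mathsf R^{1/2}(\mathsf R+C\mathsf K)^{-1}\mathsf R^{1/2}$, and the general case follows by continuity.

A *tuning rule* assigns to each $\mathsf K$ a measurable function $\hat C(\mathbf y)>0$. The error and the regret are

$$\mathcal E(C):=\|\mathbf f(C)-\boldsymbol\mu\|^2,\qquad \operatorname{Reg}(\hat C):=\mathcal E(\hat C)-\inf_{C>0}\mathcal E(C).$$

The rule is *uniformly optimal* if, for all $A,\delta>0$,

$$\sup_{\mathsf K}\ \sup_{\|\boldsymbol\mu\|^2\le A\ell}\mathbb P\big(\operatorname{Reg}(\hat C)>\delta\ell\big)\to0\qquad(\ell\to\infty).$$

**Theorem 1** *Let the loss $V$ be affine on some interval of positive length. Then there exist $c>0$ and positive definite $\ell\times\ell$ matrices $\mathsf K_\ell$ for which*

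$$\inf_{\hat C}\ \sup_{\|\boldsymbol\mu\|^2\le3\ell}\mathbb P\big(\operatorname{Reg}(\hat C)\ge c\ell\big)\to1,$$

*where the infimum is over all tuning rules.*

The proof is in the Appendix. Letting $C\to0$ shows that $\inf\mathcal E\le\|\boldsymbol\mu\|^2$. So on the event in Theorem 1 the selected error is also at least $1+c/3$ times the best one. Together with Theorem 2 below, this gives the main conclusion of the paper.

**Characterization of tunable losses** *For a loss of polynomial growth, a uniformly optimal tuning rule exists if and only if the loss is strictly convex.*

## 3 A rounded criterion for strictly convex losses

In this section $V$ is strictly convex and has polynomial growth. "With high probability" means with probability tending to one, uniformly over $\mathsf K$ and $\|\boldsymbol\mu\|^2\le A\ell$, for each fixed $A$.

Comparison with $\mathbf f=\mathbf 0$ gives $\sum V(r_i)\le\sum V(y_i)$. The loss grows at least linearly, and its subgradients grow at most polynomially. Hence there is a positive integer $\beta$, depending only on $V$, such that for $\ell\ge2$ and all $C$

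$$\|\mathbf f\|+\|\mathbf g\|\le(\ell+\|\mathbf y\|)^\beta.\tag{3}$$

We add two endpoints to the path, and choose $\beta$ so that (3) holds there too. At $C=0$, let $\mathbf r=\mathbf y$, $g_i\in\partial V(y_i)$ and $\mathsf N=\mathsf I$. At $C=\infty$, let $\mathbf r=\mathbf g=\mathbf 0$ and $\mathsf N=0$.

Let $\lambda_j$ be the eigenvalues of $\mathsf K$. The function

$$\tau(C):=\sum_{j=1}^\ell2\arctan\sqrt{C\lambda_j}$$

maps $[0,\infty]$ increasingly onto $[0,\pi\ell]$. The *grid* consists of the points where $\tau$ is a multiple of $\pi\ell^{-3\beta-3}$. Its size is polynomial in $\ell$, whatever the spectrum of $\mathsf K$. Let $C^-\le C<C^+$ be the grid points adjacent to $C$, and define

$$\widetilde C_p(C):=\|\mathbf r(C)\|^2+2\,\widehat{df}(C^-).$$

**Theorem 2** *Let $V$ be a strictly convex loss of polynomial growth. For every $\delta>0$, with high probability,*

$$\big|\widetilde C_p(C)-\ell-\mathcal E(C)\big|\le\delta\big(\ell+\mathcal E(C)\big)\quad\text{for all }C>0.\tag{4}$$

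*Consequently, every rule that minimizes $\widetilde C_p$ up to an additive error of one is uniformly optimal.*

Such rules exist, since $\widetilde C_p$ is right-continuous and the search can be restricted to rational $C$. We need two lemmas. In the following, $C_0$ stands for either of $C^\pm$, and quantities evaluated at $C_0$ carry a superscript $0$.

**Lemma 1** *Fix $H,\eta>0$. With high probability, $|r_i-r_i^0|<\eta$ for all $C$ and all $i$ such that $\min(|r_i|,|r_i^0|)\le H$.*

*Proof* Let $\mathsf S:=C\mathsf K(\mathsf I+C\mathsf K)^{-1}$, with $\mathsf S=\mathsf I$ at $C=\infty$, and $\mathbf z:=\mathbf f+\mathbf g$. Then $\mathbf f=\mathsf S\mathbf z$ and $\mathbf g=(\mathsf I-\mathsf S)\mathbf z$. By (3), with high probability $\|\mathbf z\|\le Z:=(2\ell)^\beta$ on the whole path. The eigenvalues $p_j$ of $\mathsf S$ satisfy

$$\frac{dp_j}{d\log C}=p_j(1-p_j),\qquad \frac{d\tau}{d\log C}=\sum_j\sqrt{p_j(1-p_j)}.\tag{5}$$

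Therefore $\|\mathsf S-\mathsf S^0\|\le\pi\ell^{-3\beta-3}$. With $\mathbf d:=\mathbf z-\mathbf z^0$ and $\mathbf e:=(\mathsf S-\mathsf S^0)\mathbf z^0$,

$$(\mathbf g-\mathbf g^0)^T(\mathbf r-\mathbf r^0)=-\mathbf d^T\mathsf S(\mathsf I-\mathsf S)\mathbf d+\mathbf e^T(2\mathsf S-\mathsf I)\mathbf d+\|\mathbf e\|^2\le3Z^2\|\mathsf S-\mathsf S^0\|,$$

and the bound tends to zero. Each term $(g_i-g_i^0)(r_i-r_i^0)$ on the left is nonnegative. If the conclusion failed for some $i$, that term would be at least

$$2\min_{|t|\le H}\big[V(t+\eta)-2V(t+\eta/2)+V(t)\big],$$

which is positive by strict convexity. □

The next lemma is a finite-dimensional instance of the change of variables for nonlinear Gaussian shifts (Ramer 1974; Üstünel and Zakai 2000).

**Lemma 2** *Fix $0<C<\infty$. Let $q:\mathbb R\to\mathbb R$ be Lipschitz with $q+P/2$ nondecreasing, and let $\mathbf q:=(q(\zeta_i))_i$. With probability at least $1-e^{-\sqrt\ell}$,*

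$$\log\Big|\det\Big(\mathsf I+\frac{\partial\mathbf q}{\partial\mathbf y}\Big)\Big|\le\boldsymbol\xi^T\mathbf q+\frac12\|\mathbf q\|^2+\sqrt\ell.$$

*Proof* The Lipschitz map $\mathbf y\mapsto\mathbf y+\mathbf q=(\mathbf r+\mathbf q)+C\mathsf K\mathbf g$ is injective. To see this, take two points with the same image, subtract, and multiply by $\mathbf g-\mathbf g'$. Since $P+q$ is nondecreasing, we get $\mathbf g=\mathbf g'$ and then $\mathbf r+\mathbf q=\mathbf r'+\mathbf q'$. Since $q+P/2$ is nondecreasing, $\mathbf r=\mathbf r'$.

The area formula, applied to the Gaussian density, now gives

$$\mathbb E\Big[\big|\det(\mathsf I+\partial\mathbf q/\partial\mathbf y)\big|\,e^{-\boldsymbol\xi^T\mathbf q-\|\mathbf q\|^2/2}\Big]\le1.$$

Markov's inequality completes the proof. □

*Proof of Theorem 2* Fix $\delta\in(0,1)$. Choose $H\ge\delta^{-1/2}$ with $\mathbb E[\xi_1^2\,1\{|\xi_1|>\delta H\}]<\delta^2$, and let $\chi$ denote truncation to $[-H,H]$, applied componentwise.

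Apply Lemma 2 at an interior grid point with $q=\pm t\,\chi\circ P$, $t=\ell^{-1/4}\le1/2$. The Jacobian of $\mathbf q$ is $\pm t\operatorname{diag}(1\{|r_i^0|<H\})\mathsf N^0$ almost everywhere, and its eigenvalues are real with modulus at most $t$. From $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ we obtain

$$\Big|\boldsymbol\xi^T\chi(\mathbf r^0)-\sum_{|r_i^0|<H}\mathsf N^0_{ii}\Big|\le(2+H^2/2)\,\ell^{3/4}.\tag{6}$$

At $C_0=\infty$ the left side is zero. At $C_0=0$ it is the modulus of a sum of independent centered variables of bounded variance. By a union bound, (6) holds with high probability on the entire grid.

Three estimates lead from (6) to an arbitrary $C$. First,

$$|\xi_ir_i|\,1\{|r_i|>H\}\le\delta r_i^2+\delta^{-1}\xi_i^2\,1\{|\xi_i|>\delta H\},$$

so that $|\boldsymbol\xi^T(\mathbf r-\chi(\mathbf r))|\le\delta(\ell+\|\mathbf r\|^2)$ with high probability. Second, Lemma 1 gives $\boldsymbol\xi^T(\chi(\mathbf r)-\chi(\mathbf r^0))=o(\ell)$ uniformly in $C$. Third, by the same lemma, $|r_i^0|\ge H$ implies $|r_i|\ge H/2$. Thus at most $4\delta\|\mathbf r\|^2$ diagonal entries of $\mathsf N^0$, each in $[0,1]$, are missing from (6). Altogether, with high probability,

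$$\big|\boldsymbol\xi^T\mathbf r(C)-\ell+\widehat{df}(C^\pm)\big|\le5\delta\big(\ell+\|\mathbf r(C)\|^2\big)\quad\text{for all }C>0.\tag{7}$$

Since $\mathcal E=\|\boldsymbol\xi-\mathbf r\|^2$, every number $d$ satisfies

$$\|\mathbf r\|^2+2d-\ell-\mathcal E=2(\boldsymbol\xi^T\mathbf r-\ell+d)+\ell-\|\boldsymbol\xi\|^2.\tag{8}$$

Moreover $\|\mathbf r\|^2\le2\|\boldsymbol\xi\|^2+2\mathcal E$ and $\|\boldsymbol\xi\|^2/\ell\to1$ in probability. As $\delta$ was arbitrary, (4) follows.

Finally, (4) implies $(1-\delta)\mathcal E(\hat C)\le(1+\delta)\inf\mathcal E+2\delta\ell+1$. Since $\inf\mathcal E\le A\ell$, the rule is uniformly optimal. □

## 4 Degrees of freedom along the regularization path

We now consider the unmodified criterion

$$C_p(C):=\|\mathbf r(C)\|^2+2\,\widehat{df}(C).$$

The rounding in Theorem 2 cannot always be omitted. In the next construction, the coefficient attached to each observation fits the *following* observation, and the trace in (2) does not detect this.

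**Theorem 3** *Let the loss $V$ be twice continuously differentiable with $V''(0)=0$. Given $\ell\ge3$, $Y\ge\epsilon+1$ and $0<\eta\le1/4$, there is a positive definite tridiagonal matrix $\mathsf K$ with the following property. For every $\mathbf y\in[-Y,Y]^\ell$ with $y_1,y_2\ge\epsilon+1$, some $C>0$ gives*

$$|f_1|\le\eta,\qquad |r_i|\le\epsilon+\eta\quad(i\ge2),\qquad \widehat{df}(C)\le\eta.$$

*Proof* Let $U:=Y+\epsilon+1$, $c_-:=1/(2V'(U))$ and $c_+:=U/V'(\epsilon+1/2)$. For $\alpha_1,\dots,\alpha_\ell\in(0,1]$, set

$$\mathsf K_{11}=1,\qquad \mathsf K_{ii}=5/\alpha_{i-1}^2,\qquad \mathsf K_{i,i-1}=\mathsf K_{i-1,i}=1/\alpha_{i-1}\qquad(i\ge2).$$

After scaling to unit diagonal, the off-diagonal entries are at most $5^{-1/2}<1/2$. Hence $\mathsf K$ is positive definite.

Choose the $\alpha_i$ successively, so small that $U\mathsf K_{ii}\alpha_i\le\eta/2$ and $c_+\alpha_1\max_{[0,U]}V''\le\eta/\ell$, and so that for $i\ge2$

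$$|V'(t)|\le\frac{U\alpha_i}{c_-\alpha_1}\quad\Longrightarrow\quad|t|\le\epsilon+\eta\ \text{ and }\ c_+\alpha_1\mathsf K_{ii}V''(t)\le\frac\eta\ell.\tag{9}$$

This is possible because $\mathsf K_{ii}$ is fixed before $\alpha_i$, and $V''$ is continuous and vanishes on $[-\epsilon,\epsilon]$.

For $\mathbf u\in\mathcal U:=[1/2,U]\times[-U,U]^{\ell-2}\times\{0\}$, let $a_i:=\alpha_iu_i$ and $\mathbf f:=\mathsf K\mathbf a$. Put $u_0:=0$. Since $\mathsf K_{i,i+1}\le\mathsf K_{i+1,i+1}$, we have

$$f_i=u_{i-1}+e_i(\mathbf u),\qquad|e_i(\mathbf u)|\le\eta.$$

Define

$$C(\mathbf u):=a_1/V'(y_1-f_1)\in[c_-\alpha_1,c_+\alpha_1].$$

Let $\Phi(\mathbf u)$ be the set of vectors $\mathbf u'$ with $u'_\ell=0$ and

$$u'_{i-1}=y_i-e_i(\mathbf u)-t_i,\qquad\text{where }V'(t_i)=a_i/C(\mathbf u),\quad i=2,\dots,\ell.$$

By (9) and the continuity of $V'$, the admissible $t_i$ form a nonempty compact subinterval of $[-\epsilon-\eta,\epsilon+\eta]$. It follows that $\Phi(\mathbf u)$ is a nonempty convex subset of $\mathcal U$, and $\Phi$ has closed graph. A set-valued map of a compact convex set with these properties has a fixed point (Kakutani 1941).

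At a fixed point, $r_i=t_i$ for $i\ge2$, and (1) holds with $C=C(\mathbf u)$. Let $\mathsf W:=\operatorname{diag}(V''(r_i))$, so that $\mathsf N=(\mathsf I+C\mathsf K\mathsf W)^{-1}$. The eigenvalues of $\mathsf K\mathsf W$ are nonnegative, whence

$$\widehat{df}(C)\le\operatorname{tr}(C\mathsf K\mathsf W)=C\sum_i\mathsf K_{ii}V''(r_i)\le\eta.\qquad\square$$

**Corollary 1** *Let $V$ be as in Theorem 3, with $\epsilon<1$, and let $\boldsymbol\mu=(\log\ell,\log\ell,0,\dots,0)^T$. There are positive definite matrices $\mathsf K_\ell$ and deterministic values $C_\ell$ such that, with probability tending to one,*

$$\mathcal E(C_\ell)\le3\log^2\ell,\qquad\mathcal E(\hat C)\ge(1-\epsilon-o(1))^2\ell$$

*for every $\hat C$ that minimizes $C_p$ up to an additive error of one.*

*Proof* Apply Theorem 3 with $Y=2\log\ell$ and $\eta=1/\ell$. With probability tending to one the data satisfy its conditions, and then

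$$\|\mathbf r(\hat C)\|^2\le C_p(\hat C)\le\epsilon^2\ell+O(\log^2\ell).$$

Now use $\mathcal E(\hat C)^{1/2}\ge\|\boldsymbol\xi\|-\|\mathbf r(\hat C)\|$. For $C_\ell$, take a value so small that $\|\mathbf f\|\le1$ on $[-Y,Y]^\ell$. □

Positive curvature excludes this behavior, even if the loss is not differentiable.

**Theorem 4** *Let the loss $V$ have polynomial growth and be twice continuously differentiable outside a finite set $\Gamma$. Suppose that $V''$ is bounded away from zero on every bounded subset of $\mathbb R\setminus\Gamma$. Then both conclusions of Theorem 2 hold with $C_p$ in place of $\widetilde C_p$.*

The proof is given in the Appendix.

## 5 Examples

The first four examples include all six regression losses discussed by Dinuzzo and De Nicolao (2009).

*Example 1* (Piecewise quadratic losses) Suppose that $V$ consists of finitely many polynomial pieces of degree at most two. If all pieces have positive curvature, as for $t^2$ or $|t|+t^2$, then $C_p$ is uniformly optimal. Otherwise no rule is.

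*Example 2* (Huber, $\epsilon$-insensitive and soft $\epsilon$-insensitive losses) These losses have affine pieces, so Theorem 1 applies. In the algebraic characterization $a_i=\widetilde S_i(\eta_i)$ of Dinuzzo and De Nicolao, an affine piece is a plateau of $\widetilde S_i$. Thus a dead zone, which produces sparsity, and exact saturation, which produces robustness, each rule out uniformly optimal tuning.

*Example 3* (Symmetric logistic loss) This loss grows linearly and has a continuous positive second derivative. Theorem 4 applies, so a bounded derivative is compatible with uniformly optimal $C_p$ tuning.

*Example 4* (Ultraflat loss) This loss is infinitely differentiable and has affine pieces. Both Theorems 1 and 3 apply. If $\epsilon$ is below the noise level, Corollary 1 shows that $C_p$ can lose order $\ell$ even against a deterministic $C$.

*Example 5* (Power losses) For $V(t)=|t|^p$ the classification is complete.

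| Exponent | Some rule is uniformly optimal | $C_p$ is uniformly optimal |
|---|---|---|
| $p=1$ | no | no |
| $1<p\le2$ | yes | yes |
| $p>2$ | yes | no |

## 6 Conclusions

In the setting of Sect. 2, and for losses of polynomial growth, strict convexity is the exact condition for uniformly optimal tuning. When it holds, the formula of Dinuzzo and De Nicolao suffices, provided that it is evaluated at a rounded parameter. When it fails, no other formula can succeed.

Theorems 3 and 4 do not decide whether rounding is needed for every strictly convex loss; $|t|+t^4$ is an undecided case. Rates of convergence and the effect of a bias term are also left open.

## Appendix

The proof of Theorem 1 uses the fact that a kernel method can reproduce a recursive computation. Divide some observations into ordered groups $1,\dots,n$, and let

$$F_j(u):=\sum_{i\in\text{group }j}V(y_i-u).$$

For $j\ge2$, fix a linear form $\varphi_j(u_1,\dots,u_{j-1})$, called the *input* of group $j$. Define the *values* of the groups as follows. The value $u_1(C)$ minimizes $CF_1(u)+u^2/2$. For $j\ge2$, the value $u_j(C)$ is the point of the interval $\arg\min F_j$ nearest to the input.

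**Lemma 3** *Let the data have any fixed distribution, and let $0<C_1<C_3$ and $\delta>0$. There is a positive definite kernel matrix such that, with probability at least $1-\delta$, the fitted values in each group $j$ are within $\delta$ of $u_j(C)$ for all $C\in[C_1,C_3]$. For $j=1$ this holds for all $C\in(0,C_3]$.*

*Proof* Put $\varphi_1=0$. For $0<s<1$, define the positive definite form

$$\mathbf u^T\mathsf Q\mathbf u:=\sum_js^{j-1}(u_j-\varphi_j)^2.$$

Fix the data, and let $\mathbf u^s$ minimize $C\sum F_j(u_j)+\frac12\mathbf u^T\mathsf Q\mathbf u$. These vectors are bounded uniformly in $s$ and $C$, because $\sum F_j(u_j^s)\le\sum F_j(0)$. The optimality condition for $u_j$ therefore reads

$$\varphi_j(\mathbf u^s)+O(s)\in u_j^s+Cs^{1-j}\partial F_j(u_j^s).$$

The maps $(\mathrm{id}+t\,\partial F_j)^{-1}$ are 1-Lipschitz. As $t\to\infty$, they converge locally uniformly to the projection onto $\arg\min F_j$. By induction on $j$, $u_j^s\to u_j(C)$ as $s\to0$, uniformly on the stated ranges of $C$.

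Let $\mathsf E$ be the matrix that copies each $u_j$ to the observations of its group. Then $\mathbf f=\mathsf E\mathbf u^s$ solves (1) for $\mathsf K_s:=\mathsf E\mathsf Q^{-1}\mathsf E^T$. Even for this semidefinite matrix, (1) determines $\mathbf f$ uniquely, since the subtraction argument of Sect. 2 gives $C\mathsf K_s(\mathbf g-\mathbf g')=\mathbf 0$.

The solutions $(\mathbf r,\mathbf g)$ for $\mathsf K_s+\kappa\mathsf I$, $\kappa\ge0$, are bounded. Any limit along $\kappa\to0$, $C\to C'\in[0,C_3]$ solves (1) for $(\mathsf K_s,C')$. Hence the fit for $\mathsf K_s+\kappa\mathsf I$ converges to that for $\mathsf K_s$ as $\kappa\to0$, uniformly in $C\le C_3$.

Both limits hold for every data vector, and thus in probability. It remains to choose first $s$ and then $\kappa>0$ small. □

*Proof of Theorem 1* The construction makes $C$ control a number of signs proportional to $\ell$. The best signs depend on a part of the noise that the data do not reveal. The signs are generated by iterating a folding map, a device familiar from depth separation for neural networks (Telgarsky 2016).

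*Step 1: pairs.* Consider a group of two observations $y,y'$, and let $m=(y+y')/2$, $h=(y-y')/2$. The minimizers of $V(y-u)+V(y'-u)$ form an interval $[m-w,m+w]$. Here $w$ depends only on $h$, and $w\le|h|+\epsilon$. Moreover $w>0$ if $h$ is interior to an interval where $V$ is affine.

If both observations have mean $\theta$, then $\nu:=m-\theta\sim N(0,1/2)$ is independent of $w$. Therefore the constants

$$p_0:=\mathbb P(|\nu|<w),\quad c_1:=2\,\mathbb E(|\nu|+w)^2,\quad c_2:=2(\mathbb Ew^2)^{1/2},\quad c_3:=\tfrac13\mathbb P(|\xi_1|\ge\epsilon+2)$$

are positive and finite, as is $\mathbb Ew$. Fix an integer $B$, and then $\gamma>0$, such that

$$2p_0\sqrt B\,\mathbb Ew\ge c_1+c_2+2,\qquad(2c_1B+1)\gamma\le c_3,\qquad10B^2\gamma\le1.\tag{10}$$

Let $\ell$ be large, and put $k:=\lfloor\gamma\ell\rfloor$, $\eta:=\ell^{-2}$, $L:=3\log\ell$.

*Step 2: the design.* We use the following groups, in this order.

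1. One observation with mean $\sqrt\ell$ and value $u_1$.
2. One observation with mean $\sqrt\ell-\ell^{1/4}$, input $0$ and value $u_2$.
3. For $j=1,\dots,k$, a pair with mean zero, called *switch* $j$. It has interval $[l_j^-,l_j^+]$, input $x_j$ and value $v_j$, where
$$x_1=u_1-u_2,\qquad x_{j+1}=\ell^3(x_j-2v_j).$$
4. For $j=1,\dots,k$, a *block* of $B$ pairs with means $\theta_{j1},\dots,\theta_{jB}$. Each of these pairs has input $\ell^3(x_j-\omega)$, where $\omega:=\eta u_2/(2\sqrt\ell)$.

At least $\ell/2$ observations remain. They have mean zero and form a separate diagonal block $\kappa_0\mathsf I$ of the kernel matrix.

Draw the $\theta_{ji}$ independently from $N(0,B)$. Probabilities now refer to both $\boldsymbol\theta$ and $\boldsymbol\xi$. Let $\Omega$ be the event that $\|\boldsymbol\mu\|^2\le3\ell$, all $|\xi_i|$ and $|\theta_{ji}|$ are at most $\log\ell$, and all $|l_j^\pm|\ge\eta$. The endpoints $l_j^\pm$ have bounded densities, so $\mathbb P(\Omega)\to1$. On $\Omega$, the intervals of all pairs lie in $[-L,L]$. Also $u_2=y_2-\epsilon$ and $\omega\in[0.4\eta,0.6\eta]$.

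From the scalar version of (1), we can choose successively deterministic numbers $C_1<C_2$, $\kappa_0$ and $C_3>C_2$ with these properties on $\Omega$:

- $u_1(C)\le\sqrt\ell/2$ for $C\le C_1$, and $u_1(C_2)\ge y_1-\epsilon-1$;
- for $C\le C_2$, the remaining observations contribute at most one to $\mathcal E(C)$;
- for $C\ge C_3$, every remaining observation with $|y_i|\ge\epsilon+2$ has $|f_i|\ge1$.

Complete $\mathsf K_\ell$ by applying Lemma 3 to the groups above, with $\delta=1/\ell$. On $\Omega$ and the event of that lemma, replacing fitted values by group values changes $\mathcal E$ by $o(\ell)$ throughout $[C_1,C_3]$.

*Step 3: signs.* Work on $\Omega$. Say that block $j$ has *sign* $\sigma\in\{+,-\}$ if $\sigma$ times its input exceeds $L$. Its pairs then have the values $m_{ji}+\sigma w_{ji}$.

For every $C$, at most one block has no sign. Indeed, if block $j$ has none, then $x_j\in[\eta/4,3\eta/4]$. Either $v_j=x_j$ or $|v_j|\ge\eta$, and in both cases $|x_{j+1}|\ge\ell/4$. Since all switch values are bounded by $L$, this inequality persists at all later indices. So all later blocks have signs.

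Conversely, let $\sigma_1,\dots,\sigma_k$ be any signs with $\sigma_jl_j^{\sigma_j}>0$. We claim that some $C\in[C_1,C_2]$ realizes them, with $|x_1|\le3L$. Let

$$X_j:=\{x:|x-2l_j^{\sigma_j}|\le\eta/2\}\subset[-3L,3L].$$

If $x_j\in X_j$, then $v_j=l_j^{\sigma_j}$ and $\sigma_jx_j\ge3\eta/2$, so block $j$ has sign $\sigma_j$. As $x_j$ runs over $X_j$, the next input runs over $[-\ell/2,\ell/2]\supset X_{j+1}$. By backward induction, some $x_1\in X_1$ gives $x_j\in X_j$ for all $j$. Finally, $x_1$ is continuous in $C$, with $x_1(C_1)<-3L$ and $x_1(C_2)>3L$. This proves the claim.

*Step 4: the best point of the path.* A block with sign $\sigma$ contributes $Q_j+\sigma D_j$ to the error, where

$$Q_j:=2\sum_{i=1}^B(\nu_{ji}^2+w_{ji}^2),\qquad D_j:=4\sum_{i=1}^Bw_{ji}\nu_{ji}.$$

Given the $w_{ji}$, the variable $D_j$ is centered Gaussian with variance $8\sum_iw_{ji}^2$. Hence $\mathbb E|D_j|\ge2\sqrt B\,\mathbb Ew$.

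With probability $p_0$, independently of the blocks, $l_j^-<0<l_j^+$. Both signs are then admissible, and we take $\sigma_j=-\operatorname{sgn}D_j$, breaking ties arbitrarily. Otherwise we take the sign of $l_j^-+l_j^+$, which is admissible on $\Omega$ and independent of $D_j$. Thus $\mathbb E[\sigma_jD_j]=-p_0\mathbb E|D_j|$.

At the value of $C$ realizing these signs, the first two observations contribute $O(\sqrt\ell)$ to the error. Each switch contributes at most $2(|\nu|+w)^2$. By the law of large numbers and (10), with probability tending to one,

$$\inf_C\mathcal E(C)\le\sum_jQ_j-(c_2+2)k+o(\ell)\le2c_1Bk.\tag{11}$$

*Step 5: an arbitrary rule.* With probability tending to one, $\mathcal E(C)\ge c_3\ell$ for all $C\notin[C_1,C_3]$. This comes from the first observation when $C<C_1$, and from the remaining observations when $C>C_3$. By (10) and (11), the regret of such a choice is at least $\gamma\ell$.

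Now let $\hat\sigma_j$ be the sign of block $j$ at $\hat C$, or $+$ if it has none. These signs are functions of $\mathbf y$. If $\hat C\in[C_1,C_3]$, Step 3 gives

$$\mathcal E(\hat C)\ge\sum_jQ_j+\sum_j\hat\sigma_jD_j-o(\ell),$$

since the term of a single block is $O(\log^2\ell)$. Gaussian conditioning yields

$$\bar D_j:=\mathbb E[D_j\mid\mathbf y]=\frac4{2B+1}\sum_iw_{ji}m_{ji},\qquad\mathbb E\bar D_j^2=\frac{8B}{2B+1}\,\mathbb Ew^2\le c_2^2.$$

Hence $\sum_j|\bar D_j|\le c_2k+o(\ell)$ with probability tending to one. Given $\mathbf y$, the variables $D_j-\bar D_j$ are independent and centered. So $\sum_j\hat\sigma_j(D_j-\bar D_j)$ has second moment $O(k)$, whatever the rule. Therefore

$$\mathcal E(\hat C)\ge\sum_jQ_j-c_2k-o(\ell),$$

and by (11) the regret is at least $2k-o(\ell)\ge\gamma\ell$.

We have shown that $\operatorname{Reg}(\hat C)\ge\gamma\ell$ and $\|\boldsymbol\mu\|^2\le3\ell$ hold together with probability $1-o(1)$, uniformly over rules. For each rule, some fixed $\boldsymbol\mu$ attains at least this average probability. The theorem follows with $c=\gamma$. □

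*Proof of Theorem 4* The loss is strictly convex, so Sect. 3 applies. In view of (7) and (8), it suffices to prove that for each $\delta\in(0,1)$, with high probability, all $C>0$ satisfy

$$\widehat{df}(C^-)-5\delta(\ell+\|\mathbf r\|^2)\le\widehat{df}(C)\le\widehat{df}(C^+)+5\delta(\ell+\|\mathbf r\|^2).\tag{12}$$

The inequalities involving $C^-=0$ or $C^+=\infty$ are trivial, so let $0<C_0<\infty$.

By the curvature assumption, $\rho:=P'/(1-P')$ is finite and locally bounded. Let $\Sigma$ be the finite set of points $t+V'_\pm(t)$, $t\in\Gamma$, where $V'_\pm$ are the one-sided derivatives. On each component of $\mathbb R\setminus\Sigma$, either $\rho=0$, or $\rho=1/(V''\circ P)$ is continuous and positive. Put

$$\mathsf R:=\operatorname{diag}(\rho(\zeta_i)),\qquad\mathsf G:=(C\mathsf K+\mathsf R)^{-1}.$$

Then $\widehat{df}(C)=\operatorname{tr}(C\mathsf K\mathsf G)$. Almost everywhere, $\partial\mathbf g/\partial\mathbf y=\mathsf G$ and $\partial\boldsymbol\zeta/\partial\mathbf y=(\mathsf I+\mathsf R)\mathsf G$.

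*Step 1: the subgradients move little between grid points.* By (1), $\mathbf g$ is unchanged when $(\mathbf y,C)$ is replaced by $(\mathbf y+t\mathbf f,(1+t)C)$. Hence $\partial\mathbf g/\partial\log C=-\mathsf G\mathbf f$ for almost every $(\mathbf y,C)$. Using $\mathsf G\le(C\mathsf K)^{-1}$, the notation of Lemma 1 and (5),

$$\mathbf f^T\mathsf G\mathbf f\le\mathbf f^T\mathbf g=\mathbf z^T\mathsf S(\mathsf I-\mathsf S)\mathbf z\le Z^2\Big(\frac{d\tau}{d\log C}\Big)^2.$$

Thus $\|\partial\mathbf g/\partial\tau\|^2\le Z^2\operatorname{tr}\mathsf G$. Since $\mathbf g$ is locally Lipschitz in $C$, the Cauchy–Schwarz inequality gives

$$\|\mathbf g-\mathbf g^0\|^2\le\pi\ell^{-3\beta-3}Z^2\int_0^{\pi\ell}\operatorname{tr}\mathsf G\,d\tau.$$

Stein's identity and (3) give $\mathbb E\operatorname{tr}\mathsf G=\mathbb E\,\boldsymbol\xi^T\mathbf g=O(\ell^{\beta+1/2})$ for each $C$. So the integral is at most $\ell^{\beta+2}$ with high probability, and then $\sup_C\|\mathbf g-\mathbf g^0\|^2=O(1/\ell)$.

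*Step 2: matrix inequalities.* Let $\mathsf A:=C_0\mathsf K$, and for diagonal $\mathsf X\ge0$ define

$$d(\mathsf X):=\operatorname{tr}\big[\mathsf A(\mathsf A+\mathsf X)^{-1}\big].$$

This is the sum of $1/(1+x)$ over the eigenvalues $x$ of $\mathsf A^{-1/2}\mathsf X\mathsf A^{-1/2}$. Hence $d$ is nonincreasing, and multiplying $\mathsf X$ by $e^{\pm\delta}$ changes it by at most $\delta\ell$. By interlacing, altering one entry of $\mathsf X$ changes it by at most one.

For diagonal $\mathsf\Delta\ge0$,

$$d(\mathsf R^0)-d(\mathsf R^0+\mathsf\Delta)\le\log\det(\mathsf I+\mathsf\Delta\mathsf G^0).\tag{13}$$

To see this, differentiate along $\mathsf R^0+t\mathsf\Delta$ and use $\mathsf M\mathsf A\mathsf M\le\mathsf M$, where $\mathsf M=(\mathsf A+\mathsf R^0+t\mathsf\Delta)^{-1}$. If moreover $\mathsf\Delta\le\mathsf R^0$, then

$$d(\mathsf R^0-\mathsf\Delta)-d(\mathsf R^0)\le\operatorname{tr}(\mathsf\Delta\mathsf G^0)\le2\log\det(\mathsf I+\mathsf\Delta\mathsf G^0).\tag{14}$$

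The first inequality follows from $\ell-d(\mathsf X)=\operatorname{tr}[\mathsf X(\mathsf A+\mathsf X)^{-1}]$ and $(\mathsf A+\mathsf R^0-\mathsf\Delta)^{-1}\ge\mathsf G^0$. The second holds because the eigenvalues of $\mathsf\Delta\mathsf G^0$ lie in $[0,1]$.

*Step 3: observations close to a corner.* Let $H:=\delta^{-1/2}$ and $H':=H+V'_+(H)+1$, and let $\bar\rho$ be the supremum of $\rho$ on $[-H',H']$. Cover $\Sigma$ by a finite union $O$ of open intervals whose total length $|O|$ satisfies $\bar\rho|O|\le\delta$. Put $\mathsf D:=\operatorname{diag}(1\{\zeta_i^0\in O\})$.

Apply Lemma 2 with $q(\zeta):=\bar\rho\,|O\cap(-\infty,\zeta]|$. This function is bounded by $\delta$, and the Jacobian of $\mathbf q$ is $\bar\rho\mathsf D(\mathsf I+\mathsf R^0)\mathsf G^0$. With high probability, at all interior grid points,

$$\log\det(\mathsf I+\bar\rho\mathsf D\mathsf G^0)\le\log\det\big(\mathsf I+\bar\rho\mathsf D(\mathsf I+\mathsf R^0)\mathsf G^0\big)\le2\delta\ell.\tag{15}$$

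*Step 4: comparison.* Let $J:=\{i:|r_i|>H\}$, so that $|J|\le\delta\|\mathbf r\|^2$. By Lemma 1 and Step 1, $\zeta_i-\zeta_i^0=o(1)$ uniformly in $C$ and $i\notin J$, and both numbers lie in $[-H',H']$.

For such $i$, if $\zeta_i^0\in O$, then both $\mathsf R_{ii}$ and $\mathsf R_{ii}^0$ lie in $[0,\bar\rho]$. Otherwise $\zeta_i^0$ belongs to a fixed compact set disjoint from $\Sigma$, and $e^{-\delta}\mathsf R_{ii}^0\le\mathsf R_{ii}\le e^\delta\mathsf R_{ii}^0$ for large $\ell$.

Let $\mathsf R'$ be $\mathsf R$ with its entries in $J$ replaced by those of $\mathsf R^0$. Let $\mathsf\Delta$ be the entrywise minimum of $\mathsf R^0$ and $\bar\rho\mathsf D$. We have shown that

$$e^{-\delta}(\mathsf R^0-\mathsf\Delta)\le\mathsf R'\le e^\delta(\mathsf R^0+\bar\rho\mathsf D).$$

Step 2 and (15) now give

$$|d(\mathsf R)-\widehat{df}(C_0)|\le|J|+\delta\ell+4\delta\ell\le5\delta(\ell+\|\mathbf r\|^2).$$

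Finally, $\widehat{df}(C)=d\big((C_0/C)\mathsf R\big)$. This is at least $d(\mathsf R)$ when $C_0=C^-$, and at most $d(\mathsf R)$ when $C_0=C^+$. This proves (12). □
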